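# No Order of Momentum Replaces a Matrix: Superpolynomial Gradient Lower Bounds for Memory-Limited Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum optimizers compress all past gradients into a few vectors. Cutting-plane methods keep a matrix, and their cost is polynomial in the dimension $D$ and the logarithm of the condition number $\kappa$. We prove that no choice of momentum terms achieves such a cost. Consider any randomized method that queries exact gradients of a smooth, strongly convex function at points of bounded bit length. With $D^{3/2-\delta}$ bits of memory and $\kappa=D^K$, it needs $D^{\Omega(\delta\log K)}$ gradients merely to halve the initial optimality gap. With $D^2(\log\kappa)^{1-\delta}$ bits, it needs $D(\log\kappa)^{\Omega(\delta^2\log\log\kappa)}$ gradients, for $\log^4D\le\log\kappa\le D$. The second memory bound is nearly sharp, since $O(D^2\log\kappa)$ bits allow $O(D\log\kappa)$ gradients. To our knowledge, these are the first superpolynomial lower bounds for memory-limited convex minimization with exact gradients. They give a negative answer to the gradient-oracle version of a question of Woodworth and Srebro. They persist with approximate function values, but do not cover exact ones.

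## 1 Introduction

The optimizers used in machine learning see the objective through its gradients, and they remember little. Heavy-ball momentum keeps one running average. Adam [16] keeps averages of the gradient and of its coordinatewise square. STORM [14] keeps a recursively corrected gradient estimate.

Zhang, Zidan, Jahin, Bao and Liu [22] propose to go further. Their optimizer HOME-3 adds an average of cubed gradients. They state a rate of $O(T^{-5/6})$ and ask which order of momentum is best. We do not use their rate, which needs further hypotheses: in one dimension, on a region where $f'=1$, the first and third moments cancel and the iterate stays still. Their underlying question is nevertheless basic. *How fast can a gradient method become if it may keep more vectors and update them in any way?*

Classical lower bounds do not answer this when the number of steps exceeds the dimension. In that regime cutting-plane methods reach accuracy $\epsilon$ in $O(D\log(D/\epsilon))$ steps, at the price of storing a matrix. Woodworth and Srebro [20, Question 2] asked whether nearly linear memory allows $\mathrm{poly}(D)$ queries when $1/\epsilon$ is superpolynomial. We show that it does not for methods driven by gradients. This class contains momentum of every order.

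**Contributions**: The results are as follows.

*Limited Memory Rules Out Every Fixed Polynomial* (**Theorem 4.1**): With $D^{3/2-\delta}$ bits, condition number $D^K$ forces $D^{\Omega(\delta\log K)}$ gradient queries.

*Polynomial Complexity Requires a Full Matrix* (**Theorem 4.2**): With $D^2(\log\kappa)^{1-\delta}$ bits, the number of gradients is not bounded by any polynomial in $D$ and $\log\kappa$. With $O(D^2\log\kappa)$ bits it is linear in each.

*Fast Rates Carry a Growing Dimension Factor* (**Corollary 4.4**): With $D^{3/2-\delta}$ bits, a guarantee $D^AT^{-p}$ on smooth Lipschitz convex functions requires $A=\Omega(\delta p\log p)$ as $p\to\infty$.

*Randomization Turns Vector Fields into Exact Gradients* (**Lemma 4.5**, **Theorem 4.6**): Both lower bounds follow from one reduction to matrix–vector query complexity. It rests on the fact that any small Lipschitz perturbation of the gradient of a strongly convex quadratic agrees, at most points, with the exact gradient of a convex function.

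**Related Work**: Marsden, Sharan, Sidford and Valiant [17] proved the first memory–query tradeoff for convex optimization. It was extended in [7, 12]. The strongest bounds we know are those of Menart, Nikolov and Shamir [18]: with $M$ bits, randomized methods need $\tilde\Omega(D^2/\sqrt M)$ queries and deterministic methods need $\tilde\Omega(\min\{D^{1.6},D^{8/3}/M^{2/3}\})$. These results allow exact function values and real queries, so ours do not formally contain them. We know of no stronger earlier bound for convex minimization from exact gradients alone.

Much larger bounds are known for *feasibility* problems, by Blanchard [5] and by Yu and Blanchard [21]. As [5] explains, such bounds do not imply bounds for minimization. Its separation oracle changes its answers over time, whereas a gradient oracle must agree with one convex function.

We borrow several ideas. Counting robustly independent near-null vectors comes from [17], and recursion over nested time periods comes from [5]. The Wishart argument follows Braverman, Hazan, Simchowitz and Woodworth [11]. The passage from adaptive queries to Krylov spaces follows Chewi, de Dios Pont, Li, Lu and Narayanan [13]. Lemma 4.5 is a quantitative relative of Alberti's Lusin-type theorem for gradients [1], proved with randomly shifted grids as in [2]. Lemma A.1(i) is a form of local nondeterminism [4]. Objectives with widely separated curvature scales are studied algorithmically in [15].

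## 2 Preliminaries: Definitions and Assumptions

Table 1 in Appendix A lists the main symbols. We write $\log$ for the binary logarithm, $\|\cdot\|$ for the Euclidean or operator norm, and $\|v\|_H^2=v^\top Hv$. The letter $C$ denotes absolute constants, and $o(1)$ refers to $D\to\infty$.

### 2.1 Problem Setup

Let $\mathcal F(D,\kappa)$ be the class of $1$-strongly convex functions $f:\mathbb R^D\to\mathbb R$ with $\kappa$-Lipschitz gradient and $\|\nabla f(0)\|=1$. The minimizer lies in the unit ball, and $f(0)-\min f\ge 1/(2\kappa)$. A method *succeeds* on $f$ if its output $\hat x$ satisfies
$$f(\hat x)-\min f\le\tfrac12\big(f(0)-\min f\big).\tag{1}$$

### 2.2 Definitions

**Definition 2.1** (Gradient Method with $M$ Bits). A deterministic method has states $s_t\in\{0,1\}^M$, with $s_0$ fixed, and runs
$$x_t=\mathsf q_t(s_{t-1}),\qquad s_t=\mathsf u_t\big(s_{t-1},\nabla f(x_t)\big),\qquad t=1,\dots,T.$$
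It outputs $\hat x=\mathsf q_{T+1}(s_T)$. The maps $\mathsf q_t,\mathsf u_t$ are arbitrary measurable functions. A randomized method is a distribution over deterministic ones.

This is the model of [20] without function values. Gradients are exact. Computation, the clock and the random bits are free. A momentum method of order $r$ with $b$-bit numbers has $M=O(rbD)$.

**Definition 2.2** (Hard Ensemble). An *ensemble of rank $n$* is a rotation-invariant law on positive semidefinite $D\times D$ matrices $W$ of rank $n$. It comes with a set of *regular* matrices, which has probability at least $1-1/D$. The ensemble is *$(N,k,M,Z)$-hard* if the following hold.

1. The nonzero eigenvalues of every regular matrix lie in $[1/Z,Z]$.
2. Let an algorithm with unlimited memory adaptively request $N$ products $Wv_1,\dots,Wv_N$. Say that it *wins* if $W$ is regular and $\mathrm{span}(v_1,\dots,v_N)$ contains a $k$-dimensional subspace on which $v^\top Wv\le\|v\|^2/Z$. Then it wins with probability at most $2^{-2M}Z^{-3}$.

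### 2.3 Assumptions

**Assumption 2.1** (Bounded Bit Length). Queries and outputs lie in the grid $\mathcal X_B=(2^{-B}\mathbb Z\cap[-2^B,2^B])^D$.

In each theorem, $B$ may be as large as the lower bound being proved. Thus a method can escape the assumption only by using a coordinate whose binary expansion is longer than that bound.

## 3 Method: Masking Curvature with a Fixed Random Field

An exact quadratic is a poor hard instance, because its oracle lets a method reread any entry of the Hessian. We therefore mask the low-order digits of the gradient.

Let $W_1,\dots,W_P$ be independent draws from a hard ensemble of rank $n$. Put $w=D-Pn$. Let $W_{P+1}=A^\top A$, where $A$ is an independent $(w-1)\times D$ standard Gaussian matrix. Set
$$\lambda_{P+1}=Z^{100},\qquad\lambda_j=\lambda_{j+1}^{50},\qquad H=2I+\sum_{j=1}^{P+1}\lambda_jW_j.\tag{2}$$
The matrices $W_j$ have one common null direction. A successful method must approximately find it.

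For a finitely supported $a:\mathbb R^D\to\mathbb R$ with $\sum_xa_x=0$, define
$$V_H(a)=\int_0^\infty\omega^{-2}\sum_{x,y}a_xa_y\,e^{-\omega^2\|x-y\|_H^2/2}\,\nu(d\omega),\qquad\nu(d\omega)=\frac{d\omega}{\pi\omega(1+\ln^2\omega)}.\tag{3}$$
The measure $\nu$ has mass one, and $V_H$ is a positive semidefinite quadratic form. Given $H$, let $\xi:\mathcal X_B\to\mathbb R^D$ have independent centered Gaussian coordinates with $\xi(0)=0$ and $\mathrm{Var}\sum_xa_x\xi_i(x)=V_H(a)$. In particular, $\mathrm{Var}(\xi_i(x)-\xi_i(y))\le\|x-y\|_H^2$. The *masked field* is
$$G(x)=Hx-e_1+\eta\,\xi(x),\qquad\eta=Z^{-17}.\tag{4}$$

The field is drawn once, so repeating a query reveals nothing new. Two queries that differ by $v$ reveal $Hv$ with an isotropic error of size about $\eta\|v\|_H$. This error hides $W_{j+1}v$ unless $v$ is nearly null for $W_1,\dots,W_j$.

A small memory holds few such directions, and finding more requires reading $W_j$ again. Each level therefore multiplies the cost. Finally, Lemma 4.5 replaces $G$, which is not a gradient, by an exact gradient that the method cannot distinguish from it. Table 2 summarizes the construction.

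## 4 Theoretical Analyses

Sections 4.1 and 4.2 give the two lower bounds, and Section 4.3 gives their consequences. Section 4.4 states the reduction behind them. All proofs are in Appendix A.

### 4.1 Memory Below $D^{3/2}$

**Theorem 4.1.** *There is an absolute constant $K_0$ with the following property. Fix $\delta\in(0,1/2)$ and let $D$ be sufficiently large in terms of $\delta$. Let $K_0\le K\le D$ and*
$$T_0=D^{\delta\log K/100}.$$
*Every randomized gradient method with $M\le D^{3/2-\delta}$ and $T,B\le T_0$ succeeds with probability at most $1/10$ on some $f\in\mathcal F(D,D^K)$.*

### 4.2 Memory Up to a Full Matrix

**Theorem 4.2.** *Fix $\delta\in(0,1/2)$ and let $D$ be sufficiently large in terms of $\delta$. Let $L=\log\kappa$ satisfy $\log^4D\le L\le D$, and let*
$$T_0=D\cdot L^{\delta^2\log L/500}.$$
*Every randomized gradient method with $M\le D^2L^{1-\delta}$ and $T,B\le T_0$ succeeds with probability at most $1/10$ on some $f\in\mathcal F(D,\kappa)$.*

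For $L=D^c$ with fixed $c\in(0,1]$, the bound is $D^{\Omega(\log D)}$. A known cutting-plane result shows that the memory threshold is nearly sharp.

**Proposition 4.3** (from [8]). *A deterministic gradient method succeeds on all of $\mathcal F(D,\kappa)$ with $O(D^2\log(D\kappa))$ bits and $O(D\log(D\kappa))$ queries.*

### 4.3 Lipschitz Convex Case and Convergence Rates

**Corollary 4.4.**

1. *Both lower bounds hold for minimizing $1$-Lipschitz, $1$-smooth convex functions on the unit ball to accuracy $\epsilon=1/(8\kappa^2)$, with queries in the ball.*
2. *Fix $A\ge0$ and $p\ge K_0$. Suppose that for all large $D$ and every $T\le D^{A+4}$, some gradient method with $M\le D^{3/2-\delta}$ and $B\le D$ has error at most $D^AT^{-p}$ on this class with probability at least $1/2$. Then $A\ge p(\delta\log p/100-4)$.*
3. *Theorems 4.1 and 4.2 remain true if the oracle also returns $f(x)$ with an adversarial relative error of at most $1/T_0$.*

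In the regime of [20, Question 2], $1/\epsilon=D^{\omega(1)}$ and $\log(1/\epsilon)=D^{o(1)}$. Part 1 shows that gradient methods with $D\,\mathrm{polylog}(1/\epsilon)$ bits need $D^{\omega(1)}$ queries throughout this regime.

### 4.4 Randomized Realization and the Reduction

**Lemma 4.5** (Lipschitz Fields Are Gradients at Most Points). *Let $X\subset\mathbb R^D$ be finite. Let $J\ge1$ be an integer such that $\sqrt D\,2^{-J}\,\mathrm{diam}X$ is less than the smallest distance in $X$. Let $\zeta:X\to\mathbb R^D$ be $\Lambda$-Lipschitz and let $0<\gamma<1$. There is a random differentiable function $\varphi:\mathbb R^D\to\mathbb R$ whose gradient is $80\Lambda D^3J^2\gamma^{-2}$-Lipschitz, such that*
$$\Pr[\nabla\varphi(x)=\zeta(x)]\ge1-\gamma\qquad\text{for every }x\in X.$$

**Theorem 4.6** (Matrix–Vector Hardness Multiplies Across Levels). *Let $D$ be sufficiently large. Let $P,R,k,n$ be positive integers with $Pn\le D/4$, $P\le\sqrt D$ and $k\le D/10^5$. Let*
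$$Z\ge\max\{D^{12},\,M,\,B,\,50^P,\,8kR^P\},\qquad\kappa\ge Z^{200\cdot50^P}.$$
*Suppose that an $(8R^2k,k,M,Z)$-hard ensemble of rank $n$ exists. Then every randomized gradient method with $M$ bits and $T<kR^P$ queries succeeds with probability at most $1/10$ on some $f\in\mathcal F(D,\kappa)$.*

## 5 Conclusion

No number of momentum buffers well below the dimension gives a gradient method the polynomial complexity of cutting planes. This holds for every update rule, with free randomness, on smooth strongly convex functions.

The result does not settle the question of [20] for an oracle that also returns exact function values. By bisection on exact values, a method can locate the thin set where our gradient differs from the masked field, and the proof then fails. We also do not know whether Theorem 4.1 extends to $D^{2-\delta}$ bits at polynomial condition numbers.

## A Appendix

**Table 1: Main symbols**

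| Symbol | Meaning |
|---|---|
| $D,M,T,B$ | dimension, memory, number of queries, bit length |
| $P,R$ | number of levels, cost factor per level |
| $n,N,k$ | rank, number of products, near-null dimension |
| $Z$ | common upper bound on the size parameters |
| $H,\xi,G$ | curvature matrix, mask, masked field |

**Table 2: The hard instance**

| Step | Operation |
|---|---|
| 1 | Draw $W_1,\dots,W_{P+1}$ and form $H$ by (2). |
| 2 | Draw $\xi$ according to (3). |
| 3 | Apply Lemma 4.5 to $\zeta(H^{1/2}x)=\eta H^{-1/2}\xi(x)$, $x\in\mathcal X_B$, with $\gamma=Z^{-2}$. |
| 4 | Set $f(x)=2+\tfrac12x^\top Hx-e_1^\top x+\varphi(H^{1/2}x)-\varphi(0)$. |

We use two elementary bounds for chi-square variables:
$$\Pr[\chi^2_m>y]\le2^{m/2}e^{-y/4},\qquad\mathbb E(\chi_m^2)^{-s}\le(m-2s)^{-s}\quad(1\le s<m/2).\tag{A1}$$
We also use three known facts.

**Extension** ([19]; see also [3]). Let $\varphi$ and $\zeta$ be given on a subset of $\mathbb R^D$. Suppose that all pairs satisfy
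$$\varphi(y)\le\varphi(x)+\tfrac12\langle\zeta(x)+\zeta(y),y-x\rangle+\tfrac S4\|x-y\|^2-\tfrac1{4S}\|\zeta(x)-\zeta(y)\|^2.$$
Then $\varphi$ extends to $\mathbb R^D$ with an $S$-Lipschitz gradient that agrees with $\zeta$. The condition holds with $S=5S_0$ if $\zeta$ is $S_0$-Lipschitz and $|\varphi(x)-\varphi(y)-\langle\zeta(y),x-y\rangle|\le S_0\|x-y\|^2$.

**Remez inequality** ([9, Theorem 5.1.2]). Let $h$ be a real trigonometric polynomial of degree at most $N$. If $|h|\le1$ outside a subset of $[-\pi,\pi)$ of measure at most $s\le\pi/2$, then $\max|h|\le e^{4Ns}$.

**Wishart queries** (Bartlett's decomposition [10], used adaptively in [11]). Let $W=A^\top A$ with $A$ an $r\times D$ standard Gaussian matrix. Then $W_{11}\sim\chi_r^2$, and the rest of the first column is $\sqrt{W_{11}}$ times an independent standard Gaussian vector. The Schur complement is an independent matrix of the same kind, with parameters $(r-1,D-1)$.

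Iterate this for $N\le r$ adaptive orthonormal queries, collected in a matrix $Q$. The transcript is generated by independent pivots $\chi_r^2,\dots,\chi^2_{r-N+1}$ and by Gaussian vectors whose law does not depend on $r$. The product of the pivots is $\det(Q^\top WQ)$.

### A.1 Proof of Lemma 4.5

The statement is invariant under rescaling, so assume $\mathrm{diam}X=1$. Shift the dyadic grids by one uniform vector in $[0,1]^D$. Put $\theta=\gamma/(2DJ)$.

Call $x\in X$ *good* if, for every $i=1,\dots,J$, it is at distance at least $\theta2^{-i}$ from the walls of the grid of side $2^{-i}$. Each point is good with probability at least $1-2\theta DJ=1-\gamma$.

The good points form one cluster at level $0$. At level $i\ge1$, group them by their cube of side $2^{-i}$. Clusters are nested, and a level-$i$ cluster has diameter at most $\sqrt D2^{-i}$. At level $J$ they are singletons. Choose a representative in each cluster, and let $c_i(x)$ represent the level-$i$ cluster of $x$. Define
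$$\varphi(x)=\sum_{i=0}^{J-1}\langle\zeta(c_i(x)),\,c_{i+1}(x)-c_i(x)\rangle.$$

Let $x\ne y$ be good, and let $l$ be the last level at which they share a cluster. A wall of level $l+1$ separates them, so $\|x-y\|\ge\theta2^{-l}$. By telescoping, $\varphi(x)-\varphi(y)-\langle\zeta(y),x-y\rangle=r(x)-r(y)$, where
$$r(z)=\sum_{i\ge l}\langle\zeta(c_i(z))-\zeta(y),\,c_{i+1}(z)-c_i(z)\rangle.$$
For $z\in\{x,y\}$ we have $|r(z)|\le\Lambda\sqrt D2^{-l}\cdot2\sqrt D2^{-l}$. The extension theorem therefore applies on the good points with $S_0=4\Lambda D/\theta^2$. This gives the stated constant. ∎

### A.2 Estimates for the Mask

In Sections A.2–A.4 the parameters satisfy the hypotheses of Theorem 4.6. If all $\|W_j\|\le Z$, then $\|H\|\le\lambda_1^2/2\le\kappa/2$ and $\ln\|H\|\le Z^2$.

For a zero-sum vector $a$ on a finite set $X$, define its transport norm
$$\|a\|_*=\min\Big\{\sum_{x,y\in X}|c_{xy}|\,\|x-y\|_H:\ a=\sum_{x,y\in X}c_{xy}(\mathbf 1_x-\mathbf 1_y)\Big\}.$$

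**Lemma A.1.** *Let $X\subset\mathcal X_B$ have at most $3Z$ points. Let $H\succeq I$ with $\ln\|H\|\le Z^2$, and let $a$ be a zero-sum vector on $X$.*

*(i) $V_H(a)\ge Z^{-17}\|a\|_*^2$.*

*(ii) Suppose $H=H'+H''$ with $H',H''\succeq0$. Suppose $\|x-y\|_{H''}^2\le\beta\|x-y\|_H^2$ on $X$, where $\beta\le1/4$. Then $|V_H(a)-V_{H'}(a)|\le C\beta^{1/4}\|a\|_*^2$.*

**Proof.** (i) Let $g\sim N(0,H)$ and $F_g(t)=\sum_{g^\top x\le t}a_x$. This step function has compact support, and $|\hat F_g(\omega)|=|\sum_xa_xe^{i\omega g^\top x}|/|\omega|$. Hence
$$V_H(a)=\mathbb E_g\int_0^\infty|\hat F_g|^2\,d\nu.$$

With probability at least $1/2$, every ratio $|g^\top(x-y)|/\|x-y\|_H$ for distinct $x,y\in X$ lies in $[Z^{-3},Z]$. Fix such a $g$ and sort the points by $g^\top x$. Let $\ell_i$ be the consecutive gaps, and let $c_i$ be the value of $F_g$ on gap $i$.

Transporting mass between consecutive points gives $\|a\|_*\le Z^3\sum_i|c_i|\ell_i$. So some gap, of length $\ell$ and value $c$, has $|c|\ell\ge Z^{-5}\|a\|_*$. Since $B\le Z$, we also have $|\ln\ell|\le Z^3$.

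Fix a smooth function $b$ supported in $[0,1]$ with integral one. Integrate $F_g$ against the copy of $b$ rescaled to this gap with integral one. Plancherel and Cauchy–Schwarz give
$$c^2\le C\int|\hat F_g|^2d\nu\cdot\int_0^\infty|\hat b(\ell\omega)|^2\,\omega(1+\ln^2\omega)\,d\omega\le C\,\frac{1+\ln^2\ell}{\ell^2}\int|\hat F_g|^2d\nu.$$
Thus $V_H(a)\ge Z^{-16}\|a\|_*^2/C$, which proves (i).

(ii) Write $|\cdot|$ for $\|\cdot\|_H$, and fix $\omega$. By bilinearity, it suffices to treat two dipoles $\mathbf 1_{x+u}-\mathbf 1_x$ and $\mathbf 1_{y+v}-\mathbf 1_y$ on $X$, with $|u|\ge|v|$. We show that their pairing in the integrand of (3) changes by at most $C\beta^{1/4}|u||v|$.

For either matrix, a dipole with displacement $u$ has squared norm at most $\min\{|u|^2,2/\omega^2\}$. If $\omega|u|\ge\beta^{-1/4}$, both pairings are therefore at most $\sqrt2\beta^{1/4}|u||v|$ in absolute value.

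Otherwise put $z=x-y+su-tv$. The pairing for $H$ equals
$$\int_0^1\!\!\int_0^1\big(\langle u,v\rangle_H-\omega^2\langle u,z\rangle_H\langle v,z\rangle_H\big)e^{-\omega^2|z|^2/2}\,ds\,dt,$$
and the same formula holds for $H'$. Let $r=\omega\|z\|_{H'}$ and $r''=\omega\|z\|_{H''}$. The triangle inequality gives $\|z\|_{H''}\le\sqrt\beta(|z|+4|u|)$. Hence $r''\le\sqrt\beta(r+r''+4\beta^{-1/4})$, and so $r''\le8\beta^{1/4}(1+r)$. The two integrands differ by at most
$$|u||v|\,e^{-r^2/2}\Big(\beta+2rr''+r''^2+\tfrac12(1+r^2)r''^2\Big)\le C\beta^{1/4}|u||v|.\qquad∎$$

### A.3 Simulating the Field by Matrix–Vector Products

The *directions* of a list of queries are the normalized differences of distinct points among the queries and the origin. A unit vector $v$ is *$j$-flat* if $v^\top W_iv\le\lambda_i^{-1/2}$ for all $i\le j$. Every unit vector is $0$-flat.

Fix $0\le j\le P$. We build the *greedy space* $E$ of a list online, starting from $\{0\}$. When a query arrives, examine its new directions in a fixed order. Add a direction to $E$ if it is $j$-flat and farther than $\lambda_{j+1}^{-2}$ from the current $E$.

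**Lemma A.2.** *Fix all $W_i$ with $i\ne j+1$, each of norm at most $Z$. Fix an integer $N$ and a deterministic algorithm that makes at most $2Z$ queries to $G$ on $\mathcal X_B$.*

*There is a randomized simulator that accesses $W=W_{j+1}$ only through at most $N$ products. It either aborts or produces a transcript whose greedy space is spanned by the vectors it multiplied. For every $W$ with $\|W\|\le Z$ and every set $\mathcal E$ of transcripts with $\dim E\le N$,*
$$\Pr_{\rm real}[\mathcal E\mid W]\le2\Pr_{\rm sim}[\mathcal E\mid W]+e^{-Z^2}.$$

**Proof.** Answers at the origin and at repeated points are already known. We may thus assume that the queries $x_1,x_2,\dots$ are distinct and nonzero.

Let $p_H(y_{\le t})$ be the Gaussian density of $(G(x_1),\dots,G(x_t))$ for fixed points. Each query is determined by the earlier answers, so this is also the density of the adaptive transcript.

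*The simulator.* On receiving $x_t$, it updates $E$ and multiplies $W$ by each added direction. It aborts if $\dim E$ would exceed $N$. With $Q$ a basis of $E$, it computes
$$\widetilde W_t=WQ(Q^\top WQ)^+Q^\top W.$$
This matrix agrees with $W$ on $E$ and satisfies $0\preceq\widetilde W_t\preceq W$. Let $H_t$ be $H$ with $W$ replaced by $\widetilde W_t$. The simulator draws $y_t$ from $p_{H_t}(y_t\mid y_{<t})$. All these densities exist by Lemma A.1(i).

*The unknown part is small.* Put $H''=H-H_t$ and $\beta=Z^{-99}$. Every direction $v$ seen so far satisfies
$$\|H''v\|\le\beta\|v\|_H.\tag{A2}$$
Indeed, if $v$ is $j$-flat, it is within $\lambda_{j+1}^{-2}$ of $E$, so $\|H''v\|\le Z/\lambda_{j+1}\le\beta$. Otherwise $\|v\|_H\ge\lambda_j^{1/4}=\lambda_{j+1}^{12.5}$, while $\|H''v\|\le Z\lambda_{j+1}$. Since $H\succeq I$, (A2) also gives $\|v\|_{H''}^2\le\beta\|v\|_H^2$.

*Comparison of densities.* Let $\Sigma$ and $\Sigma'$ be the covariance matrices of one coordinate of $\xi$ at $x_1,\dots,x_t$, under $H$ and $H_t$. Extend each $a\in\mathbb R^t$ to a zero-sum vector by a weight at the origin. Then $a^\top\Sigma a=V_H(a)$, and Lemma A.1 yields
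$$(1-Z^{-5})\Sigma\preceq\Sigma'\preceq(1+Z^{-5})\Sigma.$$

Let $U$ and $U'$ have rows $y_i+e_1-Hx_i$ and $y_i+e_1-H_tx_i$. By (A2) and Lemma A.1(i),
$$\Big\|\sum_ia_iH''x_i\Big\|\le\beta\|a\|_*\le\beta Z^9\sqrt{a^\top\Sigma a}.$$
Hence $\eta^{-1}\|\Sigma^{-1/2}(U-U')\|_F\le\beta Z^{27}\le Z^{-5}$.

In the real process, $Y_t=\eta^{-2}\|\Sigma^{-1/2}U\|_F^2$ is the sum of the squared standardized innovations. It is nondecreasing in $t$, and its final value is dominated by a chi-square variable with at most $2Z^2$ degrees of freedom. By (A1), all $Y_t\le8Z^2$ except with probability $e^{-Z^2}$.

On such transcripts, the Gaussian density formula gives
$$\Big|\ln\frac{p_H(y_{\le t})}{p_{H_t}(y_{\le t})}\Big|\le CZ^{-5}(Dt+Y_t+1)\le CZ^{-3}.$$
The same bound holds with $y_{<t}$ in place of $y_{\le t}$. So the real and simulated conditional densities at each step differ by a factor of at most $e^{CZ^{-3}}$. The product over at most $2Z$ steps is at most $2$. ∎

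### A.4 Proof of Theorem 4.6

The distribution in Table 2 does not depend on the method. By averaging, it suffices to treat a deterministic method. Pad it to exactly $kR^P$ queries, the last being its output.

In Steps 1–3 we run it on the field $G$. Let $\mathcal R$ be the event that $W_1,\dots,W_P$ are regular and $\|W_{P+1}\|\le Z$. It has probability $1-o(1)$.

**Step 1: the size of a greedy space.** Suppose all $j$-flat directions of a list lie within $\lambda_{j+1}^{-5}$ of a subspace of dimension at most $r$. Then $\dim E<2r$.

To see this, suppose that $2r$ directions were selected. They span volume at least $\lambda_{j+1}^{-4r}$. Split each into its components in and orthogonal to the subspace, and expand the exterior product. Each nonzero term has at least $r$ orthogonal factors. So the volume is at most $(4\lambda_{j+1}^{-5})^r$, a contradiction.

**Step 2: induction over windows.** A *$j$-window* is the list of $kR^j$ queries made when the method starts from an arbitrary state at a time divisible by $kR^j$. There are at most $Z2^M$ such windows.

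Let $\mathcal S_j$ be the following event: for every pair of $j$-windows, the $j$-flat directions of their concatenation lie within $\lambda_{j+1}^{-5}$ of some subspace of dimension at most $2k$.

The event $\mathcal S_0$ always holds, since two $0$-windows contain $2k$ points. We claim that, for $j<P$,
$$\Pr[\mathcal R\cap\mathcal S_j\setminus\mathcal S_{j+1}]\le3/Z.\tag{A3}$$

Fix the starting times and states of two $(j+1)$-windows. Running them in turn is a deterministic algorithm with at most $2Z$ queries. Its list consists of $2R$ windows of level $j$, and every direction comes from some pair of these. On $\mathcal S_j$, Step 1 applies with $r=\binom{2R}2\cdot2k$. Thus the greedy space has dimension less than $N=8R^2k$.

Suppose this pair violates $\mathcal S_{j+1}$. Put $\rho=\lambda_{j+2}^{-5}$ and $W=W_{j+1}$. We can select $2k$ directions that are $(j+1)$-flat, each farther than $\rho$ from the span of the earlier ones. Let $V$ have these directions as columns. Its singular values have product at least $\rho^{2k}$, and each is at most $\sqrt{2k}$. Therefore $\sigma_k(V)\ge\rho^2/\sqrt{2k}$.

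Each column is also $j$-flat, so it lies within $\lambda_{j+1}^{-2}$ of $E$. The projection $V'$ of $V$ onto $E$ consequently satisfies
$$\sigma_k(V')\ge\frac{\rho^2}{2\sqrt{2k}},\qquad\|W^{1/2}V'\|\le2\sqrt{2k}\,\lambda_{j+1}^{-1/4}.$$
So $E$ contains a $k$-dimensional subspace on which
$$\frac{v^\top Wv}{\|v\|^2}\le64k^2\lambda_{j+1}^{-1/2}\rho^{-4}=64k^2\lambda_{j+2}^{-5}\le\frac1Z.$$

This is the winning event of Definition 2.2. Condition on the other matrices and apply Lemma A.2. The probability for the fixed pair is at most $2\cdot2^{-2M}Z^{-3}+e^{-Z^2}$. A union bound over at most $Z^22^{2M}$ pairs proves (A3). Hence $\mathcal R\cap\mathcal S_P$ has probability $1-o(1)$.

**Step 3: the last level.** Let $\bar W=\sum_{j\le P+1}W_j$. We claim that
$$\Pr\big[\hat x^\top\bar W\hat x<Z^{-4}\|\hat x\|^2\big]\le0.02+o(1).\tag{A4}$$

The whole run is a $P$-window. On $\mathcal S_P$, Step 1 bounds its greedy dimension by $4k$. Apply Lemma A.2 with $j=P$, and let the simulator make one more product to evaluate $W_{P+1}\hat x$. It can then test the event in (A4). It suffices to show that the simulator passes this test with probability at most $0.01+o(1)$.

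Change the number of Gaussian rows in $W_{P+1}$ from $w-1$ to $w$. Each of the at most $4k+1$ pivots changes from $\chi_m^2$ to $\chi^2_{m+1}$, for some $m\ge D/2$. With $\psi$ the digamma function, the Kullback–Leibler divergence of this change is
$$\ln\Gamma(\tfrac{m+1}2)-\ln\Gamma(\tfrac m2)-\tfrac12\psi(\tfrac m2)\le\tfrac18\psi'(\tfrac m2)\le\tfrac1{2m}.$$
The total is at most $(4k+1)/D\le10^{-4}$. By Pinsker's inequality, the probability of passing changes by at most $0.01$.

After the change, the ranks sum to $D$. For $j\le P$, the range of $W_j$ is uniformly distributed. We can therefore couple $W_j$ with an $n\times D$ standard Gaussian matrix $A_j$ that has this row space. If $W_j$ is regular and $\|A_j\|^2\le Z$, then $W_j\succeq Z^{-2}A_j^\top A_j$.

Stack the $A_j$ with the rows of the last level. The result is a square Gaussian matrix. Its least singular value is at least $1/Z$, except with probability $O(D^{3/2}/Z)$. So $\bar W\succeq Z^{-4}I$ with probability $1-o(1)$, and then the test cannot be passed. This proves (A4).

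**Step 4: passing to an exact gradient.** The grid has at most $2^{8Z^2}$ pairs of points. By (A1), with probability $1-o(1)$,
$$\|\xi(x)-\xi(y)\|\le Z^2\|x-y\|_H\qquad\text{for all }x,y\in\mathcal X_B.\tag{A5}$$
The field $\zeta$ in Table 2 is then $Z^{-15}$-Lipschitz. On $\mathcal R$, Lemma 4.5 applies with $J\le Z^3$ and $\gamma=Z^{-2}$. It gives $\mathrm{Lip}(\nabla\varphi)\le80Z^{-4}\le1/Z$. Consequently $\frac12H\preceq\nabla^2f\preceq2H$ almost everywhere.

The run on $G$ does not depend on the grid shift used in Lemma 4.5. So $\nabla f=G$ at the origin and at all its queries, except with probability $2/Z$. In that case $f\in\mathcal F(D,\kappa)$, and the runs on $\nabla f$ and on $G$ coincide. Whenever the construction does not produce a member of the class, we replace $f$ by a fixed member. This happens with probability $o(1)$.

**Step 5: success implies the event in (A4).** The kernel of $\bar W$ is a uniformly random line. With probability $1-o(1)$, it contains a unit vector $z$ with $z_1\ge1/D$. Since $f(tz)-f(0)\le-tz_1+2t^2$, the initial gap is at least $1/(8D^2)$. So (1) implies
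$$\tfrac14\|\hat x\|_H^2-\|\hat x\|\le f(\hat x)-f(0)\le-\frac1{16D^2}.$$
It follows that $\|\hat x\|\ge1/(16D^2)$ and $\|\hat x\|_H^2\le4\|\hat x\|\le64D^2\|\hat x\|^2$. As $H\succeq Z^{100}\bar W$, the event in (A4) occurs. The success probability is at most $0.02+o(1)\le1/10$. ∎

### A.5 Proof of Theorem 4.1

We need an ensemble in which each near-null direction costs polynomially many products. Let $\Delta$ be diagonal with eigenvalues $\mu_a=\sin^2(\pi a/(2q))$ for $a=0,\dots,q$. Give each positive eigenvalue multiplicity $m$, so that the rank is $n=qm$. Let $W=O^\top\Delta O$ with $O$ Haar orthogonal. The positive eigenvalues lie in $[q^{-2},1]$, and we declare every such $W$ regular.

**Lemma A.3.** *Let $k\le N$, $m=4N$, $q\ge10^3N^2/k$, $n<D$ and $Z\ge D^{12}$. For large $D$, an algorithm with $N$ products wins with probability at most*
$$e^{-Z^{1/4}/8}+Z^{-k^2n/(2400N)}.$$

**Proof.** *A Krylov representation.* Implement each product as a query $u_t=Ov_t$ followed by a query $O^\top(\Delta u_t)$. Given the earlier queries to $O$ and $O^\top$, the map $O$ is Haar between the orthogonal complements of the known subspaces.

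So the new component of $u_t$, if there is one, has a uniform direction orthogonal to $\mathrm{span}\{u_i,\Delta u_i:i<t\}$. Generate this direction by projecting a fresh standard Gaussian vector $g_t$. By induction,
$$u_t\in\mathrm{span}\{g_1,\dots,g_t,\Delta u_1,\dots,\Delta u_{t-1}\}.$$

Write $U=[u_1\cdots u_N]$ and $\Gamma=[g_1\cdots g_N]$. Then $U=\Gamma F+\Delta US$ for some $N\times N$ matrices $F$ and $S$, with $S$ strictly upper triangular. Let $\Gamma_a$ and $U_a$ be the row blocks for the eigenvalue $\mu_a$. The $\Gamma_a$ are independent standard Gaussian matrices, and
$$U_a=\Gamma_aF(I-\mu_aS)^{-1}.$$
By (A1), $\|\Gamma_0\|\le Z^{1/8}$ except with probability $e^{-Z^{1/4}/8}$. Assume this bound.

*A polynomial of degree $N$.* Suppose the algorithm wins. Choose an $N\times k$ matrix $X$ such that $UX$ is an orthonormal basis of the winning subspace, written in the eigenbasis. Put $\Phi(z)=F(I-zS)^{-1}X$.

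The part of $UX$ outside $\ker\Delta$ has norm at most $q/\sqrt Z$. Hence
$$\|\Gamma_a\Phi(\mu_a)\|\le q/\sqrt Z\quad(a\ge1),\qquad\sigma_k(\Phi(0))\ge\frac1{2Z^{1/8}}.\tag{A6}$$
Let $Y$ be an orthonormal basis of the range of $\Phi(0)$. Since $\det(I-zS)=1$,
$$h(z):=\det\big(Y^\top\Phi(z)\big)=\pm\det\begin{pmatrix}I-zS&X\\Y^\top F&0\end{pmatrix}.$$
Thus $h$ has degree at most $N$, rather than the naive $kN$. Also $|h(0)|\ge(2Z^{1/8})^{-k}$.

*Many eigenvalues see a large value of $h$.* Apply the Remez inequality to the even trigonometric polynomial $h(\sin^2(\phi/2))$, with $s=k/(8N)$. It shows that
$$\{\phi\in[0,\pi]:\ |h(\sin^2(\phi/2))|>e^{-k}|h(0)|\}$$
has measure at least $k/(16N)$. This set is a union of at most $N+1$ intervals. So it contains $\pi a/q$ for at least
$$\frac{qk}{16\pi N}-N-2\ge\frac{qk}{100N}$$
indices $a\ge1$.

Let $\Pi_a$ be the product of the $k$ smallest singular values of $\Gamma_a$. The columns of $\Gamma_a\Phi(\mu_a)$ span volume at least $\Pi_a|h(\mu_a)|$. By (A6), each of the indices above satisfies
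$$\Pi_a\le(2eqZ^{-3/8})^k\le Z^{-k/4}.\tag{A7}$$

*This is unlikely.* The event (A7) depends only on $\Gamma_a$. The sum of the principal $k\times k$ minors of $(\Gamma_a^\top\Gamma_a)^{-1}$ is at least $\Pi_a^{-2}$. So (A7) forces one of at most $N^k$ minors to be at least $N^{-k}Z^{k/2}$.

The reciprocal of such a minor is the Gram determinant of $k$ columns projected away from the other columns. It is a product of $k$ independent chi-square variables, each with at least $3m/4$ degrees of freedom. Markov's inequality and (A1) with $s=m/4$ give
$$\Pr[\Pi_a\le Z^{-k/4}]\le N^k(NZ^{-1/2})^{km/4}\le Z^{-km/12},$$
where we used $N\le Z^{1/12}$.

Put $q_0=\lceil qk/(100N)\rceil$. By independence, (A7) holds for at least $q_0$ indices with probability at most
$$(qZ^{-km/12})^{q_0}\le Z^{-kmq_0/24}\le Z^{-k^2n/(2400N)}.\qquad∎$$

**Proof of Theorem 4.1.** Take
$$P=\Big\lfloor\frac{\log K}7\Big\rfloor,\quad Z=D^{12P},\quad R=\lfloor D^{\delta/10}\rfloor,\quad k=\lfloor D^{(1-\delta)/2}\rfloor,$$
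and set $N=8R^2k$, $m=4N$ and $q=\lfloor D/(4Pm)\rfloor$. Then $P\le\log D$ and $D/(8P)\le n\le D/(4P)$.

Since $N^3/k\le512D^{1-2\delta/5}$, the condition $q\ge10^3N^2/k$ holds for large $D$. Moreover,
$$\frac{k^2n}{2400N}\ge\frac{D^{3/2-7\delta/10}}{CP}\ge2M+4.$$
Since also $Z^{1/4}\ge D^3$, Lemma A.3 shows that the ensemble is $(N,k,M,Z)$-hard.

For a large absolute $K_0$ we have $2400P\cdot50^P\le K$ and $P\ge(\log K)/8$. The first inequality gives $Z^{200\cdot50^P}\le D^K$. The second gives $kR^P\ge D^{\delta P/11}>T_0$. The remaining size conditions of Theorem 4.6 hold for large $D$, and that theorem completes the proof. ∎

### A.6 Proof of Theorem 4.2

Take
$$\log Z=L^{1-\delta/4},\quad P=\Big\lfloor\frac{\delta\log L}{50}\Big\rfloor,\quad R=\lfloor L^{\delta/8}\rfloor,\quad n=\Big\lfloor\frac D{4P}\Big\rfloor,\quad k=\Big\lfloor\frac n{16R^2}\Big\rfloor.$$
Then $N=8R^2k\le n/2$. Let $W=A^\top A$ with $A$ an $n\times D$ standard Gaussian matrix. Call $W$ regular if its nonzero eigenvalues lie in $[1,9D]$. The singular values of $A$ lie within $\sqrt n+t$ of $\sqrt D$, except with probability $2e^{-t^2/2}$ [6]. So $W$ is regular with probability at least $1-1/D$.

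We may assume that an algorithm makes exactly $N$ orthonormal queries, collected in $Q$. If it wins, then $\det(Q^\top WQ)\le Z^{-k}(9D)^N$. This determinant is a product of $N$ independent chi-square variables, each with at least $n/2$ degrees of freedom. By (A1) with $s=n/8$, the winning probability is at most
$$\big(Z^{-k}(36D/n)^N\big)^{n/8}\le Z^{-kn/16}.$$
Here we used $8R^2\log(36D/n)\le\frac12\log Z$. For large $D$,
$$\frac{kn}{16}\log Z\ge\frac{D^2L^{1-\delta/2}}{CP^2}\ge2M+3\log Z.$$
So the ensemble is $(N,k,M,Z)$-hard.

Next, $50^P\le L^{\delta/8}$, so $200\cdot50^P\log Z\le L$. Also $\log Z\ge\log^{3.5}D$, whereas the logarithms of $D^{12}$, $M$, $B$, $50^P$ and $8kR^P$ are all $O(\log^2D)$. Finally,
$$kR^P\ge\frac D{256P}R^{P-2}=D\cdot L^{(1-o(1))\delta^2\log L/400}>T_0.$$
Theorem 4.6 completes the proof. ∎

### A.7 Proofs of Proposition 4.3 and Corollary 4.4

**Proof of Proposition 4.3.** Theorem 3.2 of [8], with one block, solves the feasibility problem in a cube for a convex set containing a ball of radius $r\le D^{-1/2}$. It uses $O(D^2\log(1/r))$ bits and $O(D\log(1/r))$ separation queries.

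Apply it to the ball of radius $r=(2D\kappa)^{-2}$ around the minimizer. Stop as soon as $\|\nabla f(x)\|^2\le1/(4\kappa)$. By strong convexity, such a point satisfies (1). At any other query, $f(x)-\min f\ge1/(8\kappa^2)>\kappa r^2/2$. The gradient then strictly separates $x$ from the ball. ∎

**Proof of Corollary 4.4.**

(1) On the unit ball, $f/(2\kappa)$ is convex, $1$-Lipschitz and $1$-smooth. Accuracy $1/(8\kappa^2)$ for it gives gap at most $1/(4\kappa)$ for $f$, which implies (1).

(2) We may assume $\delta\log p/100\ge4$, since otherwise the claim is trivial. Take $K=p$, so that $B\le D\le T_0$. The assumed guarantee reaches accuracy $D^{-2p}/8$ within $D^{A/p+4}$ queries. By part 1 and Theorem 4.1, $A/p+4\ge\delta\log p/100$.

(3) For the instance in Table 2, put $\hat f(x)=2+\frac12x^\top(\nabla f(x)-e_1)$. Work on the event of Step 4. Wherever $\nabla f=G$, the bound (A5) and $\mathrm{Lip}(\nabla\varphi)\le1/Z$ give $|\hat f(x)-f(x)|\le\|x\|_H^2/Z$. Also
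$$f(x)\ge2+\tfrac14\|x\|_H^2-\tfrac1{\sqrt2}\|x\|_H\ge\tfrac18\|x\|_H^2.$$
So $\hat f$ has relative error at most $8/Z\le1/T_0$ at these points. Let the oracle return $\hat f$ there, and the exact value elsewhere. The method can compute $\hat f$ from its query and the gradient. The coupling in Step 4 therefore holds unchanged, and so do both lower bounds. ∎
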